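\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\evis}{\eps_{\mathrm{vis}}}
\newcommand{\ehid}{\eps_{\mathrm{hid}}}
\newcommand{\edet}{\eps_{\mathrm{det}}}

\begin{document}
\title{Optimum Transmission Window for EPONs with Finite-Memory Grant Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Ethernet Passive Optical Network (EPON) with gated-limited service, the transmission window includes a margin so that a disciplined user rarely overflows it. A malicious user can take this margin in every cycle. We determine how far the margin can be cut by any time-invariant, possibly randomized, grant rule with $S$ memory states per user. We work in the single-user model, in which the disciplined arrivals $A$ per cycle are i.i.d.\ with mean $\mu$. Among the rules that hold every user, even one who sees the state, to a long-run average of $r>\mu$ packets per cycle, the infimum of the overflow probability is exactly $\theta^S$, where $\theta=E(A-r)^+/E(r-A)^+$. The optimum average window is therefore an expectile of $A$, and its margin decreases as $1/S$. If the state is hidden and all moments of $A$ are finite, we find the optimum to within a factor $(S/(S-1))^2$. For Poisson arrivals, $2\le r-\mu\le\sqrt\mu$ and small overflow targets, deterministic rules need more states than randomized ones, by a factor of order $\sqrt\mu/(r-\mu)$.
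\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} Ethernet Passive Optical Network (EPON) shares one upstream channel among many optical network units (ONUs). In each polling cycle an ONU reports its queue length, and the optical line terminal (OLT) answers with a grant. Under gated-limited service, the grant is the smaller of the report and a fixed maximum transmission window (TW) of $M$ packets \cite{ipact}.

Huang, Ye, Lee and Hu \cite{huang} asked how $M$ should be chosen. They call a user disciplined if it keeps to its subscribed rate, and malicious otherwise. To restrain malicious users, they seek the smallest $M$ that the report of a disciplined user reaches with probability at most $\eps$. A Chernoff bound and a normal approximation lead them to
\begin{equation}
\hat M=\left\lceil \mu+\sigma\sqrt{2\alpha}\right\rceil,\qquad \alpha=\ln(1/\eps),
\label{rule}
\end{equation}
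where $\mu$ and $\sigma^2$ are the mean and variance of the number of arrivals in a cycle.

A disciplined user needs the margin $\hat M-\mu$ only occasionally, but a malicious user can take it in every cycle. An OLT that remembers something about past reports can do better. With unlimited memory, a deep token bucket makes the long-run margin as small as desired. This paper determines the best that can be done with a given amount of memory.

\subsection{Previous Works Related to Rate Enforcement with Finite Memory}
The leaky or token bucket \cite{turner} is the standard way to enforce a mean rate. Rathgeb \cite{rathgeb} compared it with several window-based policers. Konstantopoulos and Anantharam \cite{ka} found optimal regulators for a prescribed burstiness constraint on the output. Das \emph{et al.} \cite{das} proved that enforcing approximate max-min fairness requires per-flow state. These works do not optimize over all rules with a given number of states per user, and we know of no earlier solution of that problem.

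The closest results are in statistics. Hellman and Cover \cite{hc} found the least error of an $S$-state randomized machine that tests between two distributions. It decreases geometrically in $S$, and it is approached by a counter that leaves its end states only rarely. Managoli and Prabhakaran \cite{mp} studied the version in which an adversary picks the distribution of each sample. Berg, Ordentlich and Shayevitz \cite{bos} showed that deterministic machines can have a much smaller error exponent. Leighton and Rivest \cite{lr} used the Markov chain tree theorem to bound finite-memory estimators.

We borrow the rare transitions of \cite{hc}, the tree argument of \cite{lr}, and the probabilistic counter updates of Morris \cite{morris}. The testing theorems themselves do not apply here, for two reasons. First, a grant rule must limit a total quantity against every input sequence. Second, the packets that it refuses return in the next report. Its input thus depends on its own actions, and it could use the unbounded buffer of the ONU as extra memory.

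\subsection{Our Approach and Contributions}
We use the single-ONU model of \cite{huang}, in which the arrivals $A$ per cycle are i.i.d., and we allow any time-invariant rule with $S$ states. The rule must hold every user to $r>\mu$ packets per cycle in the long run. We observe it only when it clears the buffer. If no user can profit between these epochs, then linear programming duality assigns to each state a number that behaves like a debt. All our bounds for a visible state follow from the fact that this debt has at most $S$ values. The contributions are as follows.
\begin{enumerate}
\item If users can see the state, the infimum of the overflow probability is exactly $\theta^S$, where $\theta=E(A-r)^+/E(r-A)^+$ (Theorem~\ref{thm:vis}). A randomized token bucket approaches this value, and attains it if $A$ is bounded.
\item For nonconstant $A$, the least margin with a visible state is asymptotic to $\alpha E|A-\mu|/(2S)$ as $S\to\infty$ (Corollary~\ref{cor:vis}). The case $S=1$ shows that (\ref{rule}) is optimal to first order among all memoryless rules, for Poisson arrivals with $\mu\to\infty$ and then $\eps\to0$.
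\item If the state is hidden and all moments of $A$ are finite, we determine the optimum within a factor $(S/(S-1))^2$ (Theorem~\ref{thm:hid}). At a fixed $r$, hiding the state gains a factor linear in $S$ and leaves the exponent unchanged.
\item For Poisson arrivals, $2\le r-\mu\le\sqrt\mu$ and small $\eps$, deterministic rules need $\Theta(\alpha\mu/(r-\mu)^2)$ states. Randomized rules with a visible state need $\Theta(\alpha\sqrt\mu/(r-\mu))$ (Theorem~\ref{thm:det}).
\end{enumerate}

Section II motivates and defines the problem. Section III proves the exact formula. Section IV derives the optimum window and treats hidden and deterministic rules. Section V concludes.

\section{Motivation and Overview}
The high-rate example of \cite{huang} has load $0.7$, a packet time of $1\,\mu$s and an overhead of $1.512\,\mu$s per window. A disciplined ONU then receives $\mu=3.528$ packets per cycle on average. For $\eps=0.05$, (\ref{rule}) gives $\hat M=9$. A user who submits nine packets in every cycle has all of them served at once, and obtains 155\% more than a disciplined user. We shall see that, with Poisson arrivals, four bits of memory reduce this excess to about 4\% at the same $\eps$.

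A \emph{grant rule with $S$ states} works as follows. In cycle $j\ge1$ it holds a state $s_{j-1}$ and receives a report $l_j$. It draws a grant $k_j\in\{0,\dots,l_j\}$ and a new state $s_j$ from a distribution that depends only on $(s_{j-1},l_j)$. The initial state may be random. The rule is \emph{deterministic} if no randomness is used. Gated-limited service is the rule $k_j=\min(l_j,M)$, with $S=1$.

If a batch of $A_j$ packets arrives before the $j$-th report, then
\begin{equation}
l_j=q_{j-1}+A_j,\qquad q_j=l_j-k_j,\qquad q_0=0.
\label{lindley}
\end{equation}
Cycle $j$ \emph{overflows} if the leftover $q_j$ is positive. The \emph{overflow probability} of the rule is
\begin{equation}
\eps=\lim_{T\to\infty}\frac1T\sum_{j=1}^T\Pr\{q_j>0\},
\label{overflow}
\end{equation}
computed for a disciplined user. The criterion of \cite{huang} also counts the event $l_j=M$, so our lower bounds apply to it as well.

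A malicious user chooses its reports in any way, using its own past, its past grants and private randomness. If the state is \emph{visible}, it also knows $s_0,\dots,s_{j-1}$ when it chooses $l_j$. Otherwise the state is \emph{hidden}. A rule \emph{enforces} the average window $r$ if, for every such user,
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{j=1}^Tk_j\le r\quad\text{almost surely.}
\label{enforce}
\end{equation}
Our constructions withstand false reports. Our lower bounds use only users who shape their arrivals and report truthfully according to (\ref{lindley}).

We use the following notation, and write $E[X;\mathcal E]$ for $E[X\mathbf 1_{\mathcal E}]$.
\begin{description}[\IEEEsetlabelwidth{$\ehid$}]
\item[$\delta$] The margin $r-\mu$
\item[$a$] $E(A-r)^+$
\item[$b$] $E(r-A)^+$, which equals $a+\delta$
\item[$\theta$] The ratio $a/b$
\item[$\evis$] Infimum of (\ref{overflow}) over the $S$-state rules that enforce $r$ with a visible state
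\item[$\ehid$] The same infimum with a hidden state
\item[$\edet$] The same infimum over deterministic rules
\end{description}
A user can compute the state of a deterministic rule. Hence $\ehid\le\evis\le\edet$.

\section{Modeling of EPONs with Finite-Memory Grant Rules}
Two assumptions are in force throughout.
\begin{itemize}
\item[A1.] The batches of a disciplined user are i.i.d.\ copies of a nonnegative integer variable $A$ with finite mean $\mu$. Each batch is independent of all earlier states and grants.
\item[A2.] The real number $r$ satisfies $r>\mu$ and $\Pr\{A>r\}>0$. Thus $0<\theta<1$.
\end{itemize}
Assumption A1 underlies the Lindley equation from which the window is derived in \cite{huang}. It is exact for Poisson traffic and cycles of fixed length. For adaptive cycles it is the approximation that \cite{huang} adopts for many ONUs. If $\Pr\{A>r\}=0$, then $\theta=0$ and the fixed window $\lfloor r\rfloor$ never overflows.

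\subsection{Rounds and Debts}
For a disciplined user, $(s_j,q_j)$ is a countable Markov chain. The limit (\ref{overflow}) exists because the set $\{q=0\}$ is finite. In the lower bounds we may assume $\eps<1$.

A \emph{round} starts from a point $(s,0)$ and ends with the next cycle that does not overflow. Within a round, $A$ denotes the first batch, $D$ the number of overflowing cycles, and $s'$ the final state. The round lasts $1+D$ cycles. Its \emph{gain} $X$ is the total grant minus $r(1+D)$. We write $E_s$ for expectation over a round that starts in state $s$, and put $d_s=E_sD$.

\begin{lemma}\label{lem:round}
There is a set $I$ of states, reached at the end of a round with positive probability, on which $s\mapsto s'$ is a closed irreducible chain and all $d_s$ are finite. If $\pi$ is its stationary distribution and $\bar d=\sum_{s\in I}\pi_sd_s$, then
\begin{equation}
\eps\ge \bar d/(1+\bar d).
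\label{kac}
\end{equation}
For $s\in I$ and every set $B$,
\begin{equation}
E_s[X;A\in B]=E_s[A-r-\delta D;A\in B].
\label{wald}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Transient and null recurrent points have limiting frequency zero. So $1-\eps$ is a weighted sum of the stationary masses of $\{q=0\}$ in the positive recurrent classes. The weights are the probabilities of reaching these classes, and their sum is at most one. Hence some reachable class gives $\{q=0\}$ a mass of at least $1-\eps$. Let $I$ consist of the states $s$ with $(s,0)$ in this class. By Kac's formula that mass is $1/(1+\bar d)$, which proves (\ref{kac}).

The total grant of a round equals its total arrivals. By Wald's identity, the batches after the first contribute $\mu E_s[D;A\in B]$ on the event $\{A\in B\}$. This proves (\ref{wald}).
\end{IEEEproof}

Fix a partition of the support of $A$ into finitely many cells. In a \emph{round strategy}, a user who starts a round in state $s$ picks a cell $B$ with some probability $p(B|s)$. It draws the first batch from the law of $A$ conditioned on $B$. It draws the other batches of the round as a disciplined user would.

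\begin{lemma}\label{lem:gain}
Suppose that the rule enforces $r$ with a visible state. Take any round strategy and any stationary distribution of the chain that it induces on $I$. Then the mean gain of a round is at most zero. With a hidden state, the same holds for strategies in which all $p(B|s)$ are positive and do not depend on $s$.
\end{lemma}
\begin{IEEEproof}
If the mean gain were positive, it would be positive in some closed irreducible class of the induced chain. Let the user be disciplined until a round ends in that class, which happens with positive probability. From then on let it follow the strategy. By the ergodic theorem, the gain per round converges to a positive number and the length per round to a finite number. This contradicts (\ref{enforce}).

A strategy of the second kind can be followed from the start without seeing the state. It leaves unchanged the set of finite paths that have positive probability. So $I$ is still reachable and irreducible, and the same contradiction follows.
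\end{IEEEproof}

\begin{lemma}\label{lem:debt}
If the rule enforces $r$ with a visible state, there are real numbers $y_s$, $s\in I$, such that
\begin{equation}
E_s[y_{s'}-y_s;A\in B]\ge E_s[A-r-\delta D;A\in B]
\label{debt}
\end{equation}
for every $s\in I$ and every union $B$ of cells.
\end{lemma}
\begin{IEEEproof}
It suffices to treat single cells, which gives a finite linear system in $y$. Suppose that it has no solution. By Farkas' lemma and (\ref{wald}), there are weights $c(s,B)\ge0$ with
\begin{align*}
\sum_{s,B} c(s,B)E_s[y_{s'}-y_s;A\in B]&=0\quad\text{for all }y,\\
\sum_{s,B} c(s,B)E_s[X;A\in B]&>0.
\end{align*}
After scaling, write $c(s,B)\Pr\{A\in B\}=\nu_s\,p(B|s)$, where $\nu$ is a distribution on $I$ and $p$ is a round strategy. The first relation says that $\nu$ is stationary under $p$. The second says that the mean gain is positive. This contradicts Lemma~\ref{lem:gain}.
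\end{IEEEproof}

We call $y_s$ the \emph{debt} of state $s$. On average, it rises by at least the gain of the user.

\subsection{Open and Limited States}
Our randomized rules are built from two kinds of state. Let $R=\lceil r\rceil$ and fix an integer $H\ge2R$. For a report $l$, put
\begin{equation*}
u=(\min(l,H)-r)^+,\qquad v=(r-l)^+.
\end{equation*}
An \emph{open} state grants $\min(l,H)=r+u-v$. A \emph{limited} state grants as follows.
\begin{itemize}
\item If $l\le r$, it grants $l$.
\item If $r<l<r+R$, it grants $l-R$ with probability $(l-r)/R$, and $l$ otherwise.
\item If $l\ge r+R$, it grants $\lfloor r\rfloor$ or $R$, with mean $r$.
\end{itemize}
Thus a limited state has mean grant $\min(l,r)=r-v$. Since $l$ is an integer, it leaves either no packet or at least $R$ packets. No grant exceeds $H$.

\begin{lemma}\label{lem:limited}
Suppose that exactly one state is limited, that it is left only when $l<r$, and that all other states are open. For a disciplined user, the time-averaged law of $(s_j,q_j)$ converges to a stationary law. Under this law, let $p$ be the probability of the limited state with $q=0$. Let $\omega$ be the probability that a cycle begins in an open state and overflows. With $\tau=E(A-H/2)^+$,
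\begin{gather}
\Pr\{s\text{ is open},\,q>0\}\le\omega\le2\tau/H,\label{omega}\\
\delta\eps\le ap+b\,\omega+\tau.\label{balance}
\end{gather}
If $A\le H$ almost surely, these bounds hold with $\tau=0$.
\end{lemma}
\begin{IEEEproof}
Every state has mean grant at least $\min(l,r)$. So the drift of $q$ is at most $-\delta$ outside the finite set $\{q<R\}$, and at most $\mu$ inside it. By Foster's criterion the return times to this set have finite means. This gives the convergence.

An overflow in the limited state leaves the state limited, which proves the first inequality in (\ref{omega}). Now let cycle $j$ begin in an open state and be the $m$-th overflow in a row. By the same observation, all these $m$ cycles began in open states, so each granted $H$. Hence $A_{j-m+1}+\dots+A_j>mH$. For i.i.d.\ variables $\xi_i\ge0$, the maximal ergodic inequality \cite{durrett} states that
\begin{equation*}
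\Pr\Big\{\sup_{m\ge1}\frac{\xi_1+\dots+\xi_m}{m}>x\Big\}\le \frac{E\xi_1}{x}.
\end{equation*}
Applying it to copies of $(A-H/2)^+$ with $x=H/2$ gives $\omega\le2\tau/H$.

In the stationary chain, $A_j-k_j=q_j-q_{j-1}$ is an integrable difference of two variables with the same law. Its mean is therefore zero. We split this mean according to $(s_{j-1},q_{j-1})$ and the preceding cycle.
\begin{itemize}
\item After an overflow in the limited state, the report is at least $R$, so the conditional mean is $-\delta$. This case has probability $\eps-\omega$.
\item In an open state with $q=0$, the conditional mean is $E(A-H)^+\le\tau$.
\item The other cases have probability $p+\omega$. In them the conditional mean is at most $E[A-\min(A,r)]=a$.
\end{itemize}
Thus $\delta(\eps-\omega)\le a(p+\omega)+\tau$, which is (\ref{balance}). If $A\le H$, the same arguments give $\omega=0$ and $E(A-H)^+=0$.
\end{IEEEproof}

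\subsection{Least Overflow Probability}
The \emph{randomized bucket} has states $0,\dots,S-1$. State $0$ is limited and the others are open. A state $s\ge1$ decreases by one with probability $u/H$. A state $s\le S-2$ increases by one with probability $v/H$. Otherwise the state is unchanged. In effect, the state counts tokens worth $H$ packets each.

\begin{theorem}\label{thm:vis}
Under A1 and A2, for every $S\ge1$,
\begin{equation}
\evis=\theta^S=\left(\frac{E(A-r)^+}{E(r-A)^+}\right)^{S}.
\label{main}
\end{equation}
The randomized bucket enforces $r$ with a visible state, and its overflow probability is at most
\begin{equation}
\theta^S+4E(A-H/2)^+/\delta.
\label{bucket}
\end{equation}
It equals $\theta^S$ if $A\le H$ almost surely.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Take any rule that enforces $r$ with a visible state. Apply Lemma~\ref{lem:debt} with the cells $\{A\le r\}$ and $\{A>r\}$. Number the states of $I$ so that $y_1\le\dots\le y_n$, where $n\le S$. Fix $i\le n$ and let $f(s)=(y_s-y_i)^+$. We bound the drift $E_sf(s')-f(s)$ from below.
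\begin{itemize}
\item For $s<i$ it is nonnegative, because $f(s)=0$.
\item For $s=i$ it is at least $E_i[y_{s'}-y_i;A>r]\ge a-\delta d_i$.
\item For $s>i$ it is at least $E_s[y_{s'}-y_s]\ge-\delta-\delta d_s$.
\end{itemize}
The drift averages to zero under $\pi$. With $L_i=\bar d+\sum_{s\ge i}\pi_s$, this gives
\begin{equation*}
a(L_i-L_{i+1})=a\pi_i\le\delta L_{i+1}.
\end{equation*}
Since $a+\delta=b$, we get $L_{i+1}\ge\theta L_i$. By (\ref{kac}),
\begin{equation*}
\eps\ge L_{n+1}/L_1\ge\theta^n\ge\theta^S.
\end{equation*}

\emph{Enforcement.} In the randomized bucket, the bounded variable $k_j-r+H(s_j-s_{j-1})$ has conditional mean $-v$ in state $S-1$ and zero in the other states. This holds for every past and every report. The strong law for bounded martingale differences gives (\ref{enforce}).

\emph{Overflow.} Let $p_s$ be the stationary probability of $(s,0)$. For $1\le s\le S-1$, the probability flows between states $s-1$ and $s$ are equal, so
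\begin{equation*}
bp_{s-1}\le ap_s+H\Pr\{\text{state }s,\ q>0\}.
\end{equation*}
Put $U_s=\eps+p_0+\dots+p_{s-1}$, so that $U_0=\eps$ and $U_S=1$. Add the first $s$ of these inequalities to (\ref{balance}), and add $a\eps$ to both sides. Using (\ref{omega}) and $b\le r\le H/2$, we obtain for $0\le s<S$
\begin{equation*}
bU_s\le aU_{s+1}+(b+H)\omega+\tau\le aU_{s+1}+4\tau.
\end{equation*}
Iteration gives $\eps\le\theta^S+4\tau/(b(1-\theta))$, which is (\ref{bucket}). The error term tends to zero as $H\to\infty$, and it is absent if $A\le H$.
\end{IEEEproof}

\section{Optimum Transmission Window Size}
\subsection{The Optimum Window as an Expectile}
Fix a target $\eps\in(0,1)$ and put $\alpha=\ln(1/\eps)$. Let $r^*$ be the infimum of the average windows that an $S$-state rule can enforce with a visible state and overflow probability at most $\eps$.

\begin{corollary}\label{cor:vis}
Let $A$ be nonconstant and $\Delta=E|A-\mu|/2$. Then $r^*$ is the unique root of
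\begin{equation}
E(A-r)^+=\eps^{1/S}E(r-A)^+,
\label{expectile}
\end{equation}
and
\begin{equation}
\Delta\big(1-e^{-\alpha/S}\big)\le r^*-\mu\le\Delta\big(e^{\alpha/S}-1\big).
\label{margin}
\end{equation}
In particular, $r^*-\mu\sim\alpha\Delta/S$ as $S\to\infty$.
\end{corollary}
\begin{IEEEproof}
As a function of $r\ge\mu$, $\theta$ is continuous and decreases strictly from one to zero. A rule that enforces $r$ also enforces every larger value. So (\ref{expectile}) follows from Theorem~\ref{thm:vis}. For (\ref{margin}), use $a\le\Delta\le b$ and $\delta=b(1-\theta)=a(1/\theta-1)$.
\end{IEEEproof}

In the terminology of Newey and Powell \cite{np}, $r^*$ is the expectile of $A$ at level $1/(1+\eps^{1/S})$. Table~\ref{tab} solves (\ref{expectile}) for the example of Section II. For comparison, a fixed window must be at least $7$ in this example, since $\Pr\{A>6\}\approx0.067$.

\begin{table}[!t]
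\caption{Optimum average window for Poisson arrivals, $\mu=3.528$, $\eps=0.05$}
\label{tab}
\centering
\begin{tabular}{lccccc}
\hline
States $S$ & 1 & 2 & 4 & 16 & 256\\
\hline
$r^*$ & 5.90 & 4.71 & 4.10 & 3.67 & 3.537\\
$(r^*-\mu)/\mu$ & 67\% & 33\% & 16\% & 4.0\% & 0.25\%\\
\hline
\end{tabular}
\end{table}

To compare with (\ref{rule}), let $A$ be Poisson and let $\mu\to\infty$. The variables $(A-\mu)/\sqrt\mu$ are uniformly integrable and converge in law to a standard normal $Z$. So $(r^*-\mu)/\sqrt\mu$ converges to the root $\zeta$ of $E(Z-\zeta)^+=e^{-\alpha/S}E(\zeta-Z)^+$. For large $\zeta$ we have $\ln E(Z-\zeta)^+\sim-\zeta^2/2$ and $E(\zeta-Z)^+\sim\zeta$. Hence
\begin{equation*}
\zeta\sim\sqrt{2\alpha/S}\qquad\text{as }\alpha/S\to\infty.
\end{equation*}
At $S=1$ this is the margin in (\ref{rule}), so in this limit no memoryless rule improves on (\ref{rule}) to first order. The first few states divide the margin by $\sqrt S$. Once $S$ is large compared with $\alpha$, the margin falls as $1/S$ by (\ref{margin}).

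\subsection{Rules with a Hidden State}
The user in the proof of Theorem~\ref{thm:vis} exploits its knowledge of the state. The next theorem shows how much the OLT gains by keeping its random choices secret. Define
\begin{equation}
\kappa_n=\max_{0\le g\le1}(1-g)g^{n-1}=\frac{(n-1)^{n-1}}{n^n},\qquad\kappa_1=1.
\label{kappa}
\end{equation}

\begin{theorem}\label{thm:hid}
Assume A1 and A2, and let $S\ge2$. Then
\begin{equation}
\ehid\ge\frac{\kappa_S\theta^S}{1-\theta+\kappa_S\theta^S}.
\label{hidlow}
\end{equation}
If all moments of $A$ are finite, then also
\begin{equation}
\ehid\le\frac{\kappa_{S-1}\theta^S}{1-\theta+\kappa_{S-1}\theta^{S-1}}.
\label{hidup}
\end{equation}
The ratio of the two bounds is at most $(S/(S-1))^2$.
\end{theorem}

The proof is in Appendix A. The rule behind (\ref{hidup}) starts secret audits at rare random times, and it limits the user for a long time after a failed audit. Since $\kappa_S\sim1/(eS)$, the two bounds give
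\begin{equation*}
\ehid\sim\frac{\theta^S}{eS(1-\theta)}\qquad\text{as }S\to\infty\text{ with $r$ fixed.}
\end{equation*}

\begin{corollary}
Let $A$ be nonconstant with all moments finite, and fix $\eps\in(0,1)$. With a hidden state, the least margin is asymptotic to $x\Delta/S$ as $S\to\infty$, where $x>0$ solves $xe^{x+1}=(1-\eps)/\eps$.
\end{corollary}
\begin{IEEEproof}
Take $r=\mu+x\Delta/S$ for any fixed $x>0$. Then $b\to\Delta$, so $S(1-\theta)\to x$ and $\theta^S\to e^{-x}$. Both bounds tend to $1/(1+xe^{x+1})$, which is strictly decreasing in $x$. The claim follows because $\ehid$ is nonincreasing in $r$.
\end{IEEEproof}

For $\eps=0.05$ we have $x\approx1.52$ and $\alpha\approx3.00$. Secrecy then roughly halves the margin for large $S$, so it is worth about one bit of memory.

\subsection{Deterministic Rules}
A deterministic bucket with few states must round its token count down, and the rounding uses up the margin. No other deterministic design avoids this loss.

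\begin{theorem}\label{thm:det}
There are absolute constants $c,C>0$ with the following property. If $A$ is Poisson and $2\le\delta\le\sqrt\mu$, then for every $S\ge1$,
\begin{equation}
c\,e^{-CS\delta^2/\mu}\le\edet\le e^{-(S-1)\delta^2/(4\mu)},
\label{det}
\end{equation}
whereas
\begin{equation}
e^{-CS\delta/\sqrt\mu}\le\evis\le e^{-2S\delta/(3\sqrt\mu)}.
\label{rand}
\end{equation}
\end{theorem}

The proof is in Appendix B. In this range, and for $\eps$ below an absolute constant, the least number of states is therefore $\Theta(\alpha\mu/\delta^2)$ for deterministic rules. It is $\Theta(\alpha\sqrt\mu/\delta)$ for randomized rules with a visible state.

\section{Conclusion}
In the single-ONU model with i.i.d.\ arrivals per cycle, each visible memory state multiplies the least overflow probability by exactly $\theta$. This fixes how far the window of \cite{huang} can be reduced, and identifies the optimum as an expectile. Under the further assumptions of Theorems~\ref{thm:hid} and~\ref{thm:det}, hiding the state gains only a factor linear in $S$, and giving up randomization costs a factor of order $\sqrt\mu/\delta$ in the number of states.

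These results concern the long-run share of a malicious user and the overflow frequency of a disciplined one. A single grant of the randomized bucket can be as large as $H$, which may exceed $\hat M$. The audit rule works on very long time scales, and its purpose is to show that (\ref{hidlow}) is nearly sharp. We have not determined the optimum for mean delay, or for a finite network whose ONUs are coupled through the cycle length.

\appendices
\section{Proof of Theorem~\ref{thm:hid}}
\subsection{Lower Bound}
Fix $t\ge1$ and put $Z_t=t\Pr\{A>r\}+\Pr\{A\le r\}$. Consider the round strategy that picks the cell $\{A>r\}$ with probability $t\Pr\{A>r\}/Z_t$, and $\{A\le r\}$ otherwise. On $I$ it induces the matrix $(tP^++P^-)/Z_t$. Here $P^+$ and $P^-$ are the parts of the disciplined transition matrix that come from $A>r$ and $A\le r$.

The Markov chain tree theorem \cite{lr} concerns a finite irreducible chain. It states that the stationary probability of $s$ is proportional to the sum, over the spanning trees directed to $s$, of the product of the transition probabilities on the edges. Each tree has $|I|-1\le S-1$ edges, and the factors $Z_t$ cancel. So passing from $1$ to $t$ multiplies each sum by a number in $[1,t^{S-1}]$. The new stationary probabilities are therefore at most $t^{S-1}\pi_s$.

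By (\ref{wald}), a round from $s$ has mean gain at least $(ta-b-t\delta d_s)/Z_t$. Lemma~\ref{lem:gain} now gives
\begin{equation*}
ta-b\le\delta t^S\bar d.
\end{equation*}
With $t=S/((S-1)\theta)$ this reads $\bar d\ge\kappa_S\theta^S/(1-\theta)$. Then (\ref{kac}) gives (\ref{hidlow}).

The denominator in (\ref{hidup}) is at least the one in (\ref{hidlow}). So the ratio of the bounds is at most
\begin{equation*}
\frac{\kappa_{S-1}}{\kappa_S}=\Big(\frac S{S-1}\Big)^2\Big(1-\frac1{(S-1)^2}\Big)^{S-2}\le\Big(\frac S{S-1}\Big)^2,
\end{equation*}
where $0^0=1$.

\subsection{The Audit Rule}
For $S=2$, (\ref{hidup}) follows from Theorem~\ref{thm:vis}. Let $n=S-1\ge2$ and put
\begin{equation*}
\eta=H^{-3},\qquad F=\kappa_n\eta^{-(n+2)}.
\end{equation*}
Take $H$ so large that $\eta H\le1/2$, $2^n\eta\le1/2$ and $F\ge H$. Let $z^\circ$ be the distribution with mass $\eta$ on each of $1,\dots,n-1$ and the remaining mass on $0$.

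States $0,\dots,n-1$ are open and state $n$ is limited. The initial state is drawn from $z^\circ$. The only transitions are these.
\begin{itemize}
\item State $0$ moves to $1$ with probability $\eta^3u$.
\item A state $i\in\{1,\dots,n-1\}$ moves to $i+1$ with probability $\eta^2u$, and to $0$ with probability $\eta v$.
\item State $n$ is left with probability $v/F$, and the new state is then drawn from $z^\circ$.
\end{itemize}

\subsection{Enforcement by the Audit Rule}
Condition on everything the user has seen, and also on which past and present states were limited. During a run of open states, let $z=(z_0,\dots,z_{n-1})$ be the conditional distribution of the current state. Each run starts with $z=z^\circ$.

Put $w=\eta^2u$. Given the report, state $n$ is entered with conditional probability $\xi=wz_{n-1}$. Let $z'$ be the updated distribution in the event that it is not entered. All open states give the same grant, so the grant carries no information. For $1\le i\le n-1$, Bayes' rule gives $z_i'=(1-\eta v)z_i$ if $u=0$. If $u>0$, it gives
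\begin{align*}
z_1'&=\frac{(1-w)z_1+w\eta z_0}{1-\xi},\\
z_i'&=\frac{(1-w)z_i+wz_{i-1}}{1-\xi},\qquad i\ge2.
\end{align*}
These updates preserve the bounds $0<z_i\le2^i\eta$ for $i\ge1$. Indeed, the $i$-th numerator is at most $2^i\eta(1-w/2)$, and $\xi\le w/2$. Hence $z_0\ge1-2^n\eta$. The function
\begin{equation*}
\Psi(z)=\frac1{\eta(n-1)}\sum_{i=1}^{n-1}\ln\frac{z_i}\eta
\end{equation*}
satisfies $\Psi(z^\circ)=0$ and never exceeds $n/\eta$. We claim that
\begin{equation}
u-v\le\Psi(z')-\Psi(z)+F\xi+(2^n+3)\eta H^2.
\label{claim}
\end{equation}

If $u=0$, this follows from $\ln(1-\eta v)\ge-\eta v-\eta^2v^2$. Now let $u>0$, so that $v=0$. Put $\gamma_1=\eta^2z_0/z_1$, and $\gamma_i=\eta z_{i-1}/z_i$ for $i\ge2$. Then
\begin{equation*}
z_i'/z_i\ge1-w+\eta u\gamma_i\ge(1-w)(1+\eta u\gamma_i).
\end{equation*}
The geometric mean $g$ of $\gamma_1,\dots,\gamma_{n-1}$ satisfies $g^{n-1}=\eta^nz_0/z_{n-1}$. By convexity of $x\mapsto\ln(1+e^x)$,
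\begin{align*}
\Psi(z')-\Psi(z)&\ge\big[\ln(1-w)+\ln(1+\eta ug)\big]/\eta\\
&\ge u\min(g,1)-2\eta u-\eta u^2/2.
\end{align*}
By (\ref{kappa}),
\begin{equation*}
F\xi=\kappa_nuz_0g^{-(n-1)}\ge uz_0(1-g)^+\ge u(1-g)^+-2^n\eta u.
\end{equation*}
Since $\min(g,1)+(1-g)^+=1$ and $u\le H$, adding these bounds proves (\ref{claim}).

Let $N_T$ be the number of entries to state $n$ in the first $T$ cycles. There are at most $N_T+1$ runs of open states. Summing (\ref{claim}) over them gives
\begin{align*}
\sum_{\text{open}}(k_j-r)\le{}&\frac n\eta(N_T+1)+F\sum_{\text{open}}\xi_j\\
&+(2^n+3)\eta H^2T.
\end{align*}
By the strong law for bounded martingale differences, $\sum\xi_j=N_T+o(T)$ almost surely. In particular, $N_T\le\eta^2HT+o(T)$.

In a limited cycle, $k_j-r+F\mathbf 1\{\text{exit}\}$ is bounded and has conditional mean zero. The numbers of entries and exits differ by at most one. So, almost surely,
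\begin{equation*}
\sum_{\text{limited}}(k_j-r)=-FN_T+o(T).
\end{equation*}
Adding the two sums shows that the audit rule enforces
\begin{equation}
r+n\eta H+(2^n+3)\eta H^2=r+O(1/H)
\label{auditrate}
\end{equation}
with a hidden state.

\subsection{Overflow of the Audit Rule}
Use the stationary law of Lemma~\ref{lem:limited}. Let $p_i$ be the probability of $(i,0)$, and let $\phi_i$ be the probability of a move from $i$ to $i+1$. Put $J=\phi_{n-1}$. This is also the probability of an exit from state $n$, so $bp_n/F\le J$.

By (\ref{omega}), $\phi_0\le\eta^3ap_0+\omega$, and $\phi_i\le\eta^2ap_i+\omega$ for $1\le i\le n-1$. For these $i$, the balance of flows at state $i$ gives $\eta bp_i\le\phi_{i-1}+\eta J$. Thus $\phi_i\le\eta\theta\phi_{i-1}+\eta^2J+\omega$, and by iteration
\begin{equation*}
J\le\eta^{n+2}\theta^{n-1}ap_0+n\eta^2J+n\omega.
\end{equation*}

Let $H\to\infty$. We have $F\le H^{3n+6}$, and all moments of $A$ are finite, so (\ref{omega}) gives $F\omega\to0$. Therefore
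\begin{equation*}
p_n\le FJ/b\le\kappa_n\theta^np_0+o(1).
\end{equation*}
By (\ref{balance}), $(1-\theta)\eps\le\theta p_n+o(1)$. Combining these bounds,
\begin{equation*}
1\ge\eps+p_n+p_0\ge\eps\left(\frac1\theta+\frac{1-\theta}{\kappa_n\theta^{n+1}}\right)-o(1).
\end{equation*}
So $\eps$ is at most the right side of (\ref{hidup}) plus $o(1)$.

Finally, run the rule with some $r'\in(\mu,r)$ in place of $r$. By (\ref{auditrate}) it enforces $r$ for large $H$. Let $H\to\infty$ and then $r'\uparrow r$. Since $\theta$ is continuous in $r$, (\ref{hidup}) follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:det}}
Write $\sigma=\sqrt\mu\ge2$. By Stirling's formula, there is an absolute constant $c_0\in(0,1]$ such that
\begin{equation}
\Pr\{A=x\}\ge c_0/\sigma\quad\text{for integers }x\in[\mu,\mu+2\sigma].
\label{local}
\end{equation}
Put $K=9/c_0$. By the central limit theorem and continuity in $\mu$, there is an absolute constant $c_1>0$ such that
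\begin{equation}
E(A-\mu-(K+2)\sigma)^+\ge c_1\sigma.
\label{tail}
\end{equation}
In particular $a\ge c_1\sigma$. Also $b\le\delta+\sigma/2\le3\sigma/2$. Since $\delta/b\le\ln(1/\theta)\le\delta/a$, Theorem~\ref{thm:vis} gives (\ref{rand}).

\subsection{Upper Bound in (\ref{det})}
Use an ordinary bucket with tokens worth $h=\delta/2\ge1$ packets, starting in state $S-1$. In state $s$, on report $l$, set
\begin{align*}
k&=\min(l,\lfloor r+sh\rfloor),\\
s'&=\min\big(S-1,\lfloor(r+sh-k)/h\rfloor\big).
\end{align*}
Then $k+hs'\le r+hs$, so the rule enforces $r$.

Put $Y_j=q_j+(S-1-s_j)h$, so that $Y_0=0$. On an overflow, the floor in the formula for $s'$ is zero, and hence $Y_j>(S-1)h$. If that floor exceeds $S-1$, there is no overflow and $Y_j=0$. Otherwise the rounding loses less than $h$. In all cases
\begin{equation*}
Y_j\le(Y_{j-1}+A_j-r+h)^+=(Y_{j-1}+A_j-\mu-h)^+.
\end{equation*}
Thus $Y_j$ is stochastically bounded by the maximum of a random walk with steps $A-\mu-h$. For $t=h/\mu\le1$,
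\begin{equation*}
Ee^{t(A-\mu-h)}\le e^{\mu t^2-th}=1.
\end{equation*}
The maximal inequality for nonnegative supermartingales gives $\Pr\{Y_j>(S-1)h\}\le e^{-(S-1)h^2/\mu}$, as required.

\subsection{Lower Bound in (\ref{det})}
Take a deterministic rule that enforces $r$. Apply Lemma~\ref{lem:debt} with one cell for each integer $x\le r+(K+1)\sigma$ and one cell for all larger integers. Number $I$ so that $y_1\le\dots\le y_n$, where $n\le S$. Put
\begin{equation*}
W=\Big\lceil\frac{8\delta}{c_0}\Big\rceil\le K\delta,\quad\beta=\frac{8K\delta^2}{c_1\sigma^2},\quad g_i=(1+\beta)^{i-1},
\end{equation*}
and define
\begin{equation*}
f(y)=y+\beta\sum_{i=1}^ng_i(y-y_i)^+.
\end{equation*}
Fix $s\in I$ and let $\mathcal N=\{i\ge s:y_i\le y_s+(K+1)\sigma\}$. Since $1+\beta\sum_{i<s}g_i=g_s$, for every real $y$ we have
\begin{equation}
f(y)-f(y_s)\ge g_s\Big[y-y_s+\beta\sum_{i\in\mathcal N}(y-y_i)^+\Big].
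\label{convex}
\end{equation}
We show in two cases that
\begin{equation}
E_sf(y_{s'})-f(y_s)\ge\delta-(K+1)(1+\beta)^S\delta d_s.
\label{drift}
\end{equation}

\emph{Case 1: $|\mathcal N|\ge\sigma/(4W)$.} For $i\in\mathcal N$, put $t=y_i-y_s$. The event $\{A>r+t\}$ is a union of cells. So (\ref{debt}) and (\ref{tail}) give
\begin{align*}
E_s(y_{s'}-y_i)^+&\ge E_s[y_{s'}-y_s-t;A>r+t]\\
&\ge E(A-r-t)^+-\delta d_s\ge c_1\sigma-\delta d_s.
\end{align*}
Also $E_s[y_{s'}-y_s]\ge-\delta-\delta d_s$. By (\ref{convex}), the left side of (\ref{drift}) is at least
\begin{equation*}
g_s(\beta|\mathcal N|c_1\sigma-\delta)-g_s(1+\beta|\mathcal N|)\delta d_s.
\end{equation*}
Here $\beta|\mathcal N|c_1\sigma\ge2\delta$, $g_s\ge1$ and $g_s(1+\beta|\mathcal N|)\le(1+\beta)^S$. This proves (\ref{drift}).

\emph{Case 2: $|\mathcal N|<\sigma/(4W)$.} The interval $(r,r+\sigma]$ contains at least $\sigma/2$ integers. Call such an integer $x$ \emph{good} if no $i\in\mathcal N$ satisfies
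\begin{equation*}
x-r\le y_i-y_s<x-r+W.
\end{equation*}
Each $i$ excludes at most $W$ integers, so at least $\sigma/4$ are good. By (\ref{local}), $A$ is good with probability at least $c_0/4$.

Let the first batch be a good $x$. The rule is deterministic, so either the first cycle surely overflows, or the round surely ends at once in a fixed state $s'$. In the first case $D\ge1$. In the second, (\ref{debt}) for the cell $\{x\}$ gives $y_{s'}-y_s\ge x-r>0$, so $s'>s$. We then have $y_{s'}-y_s\ge x-r+W$, since otherwise $s'$ would belong to $\mathcal N$ and exclude $x$. In both cases, using (\ref{debt}) in the first,
\begin{multline*}
E_s[y_{s'}-y_s;A=x]\\
\ge E_s[A-r+W-(\delta+W)D;A=x].
\end{multline*}
Sum this over the good $x$, and add (\ref{debt}) for the other cells. The result is
\begin{align*}
E_s[y_{s'}-y_s]&\ge-\delta+c_0W/4-(\delta+W)d_s\\
&\ge\delta-(K+1)\delta d_s.
\end{align*}
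Since $1\le g_s\le(1+\beta)^S$, (\ref{convex}) again gives (\ref{drift}).

The left side of (\ref{drift}) averages to zero under $\pi$. Hence $\bar d\ge e^{-\beta S}/(K+1)$, and (\ref{kac}) gives $\eps\ge e^{-\beta S}/(K+2)$. This is the lower bound in (\ref{det}), with $c=1/(K+2)$ and $C=8K/c_1$.\hfill$\blacksquare$

\end{document}
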